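# SIGNATURE CONJUGATES OF EXACT ORDER MATRICES AND MAXIMUM VC CLASSES

Claude

*Autonomous unpublished manuscript*

Let $A$ be an $n$ by $n$ P-matrix of exact order $k\ge1$, or an N-matrix of exact order $k$ with $n\ge k+3$. We show that $A$ determines, up to sign, a set of sign vectors of VC dimension $k-1$ that attains the Sauer–Shelah bound. This set determines the orthants in which $A$ reverses signs. For every signature matrix $S$, it also determines the sign of the game value of $SAS$, and the degrees and Q-properties of $SAS$ and $-SAS$. In particular, $-A$ is a Q-matrix if and only if the value of $A$ is negative. For $k=2$ the sets that occur are exactly the oriented trees. For each $k\ge3$ some extremal sets do not occur.

**0. Notation.** Let $N=\{1,\dots,n\}$ and $\bar T=N\setminus T$. We write $T+i$ and $T-i$ for adding and removing an index. The principal submatrix of $A$ on $T$ is $A_T$, its Schur complement is $A/T$, and $\det A_\emptyset=1$. We put $B_i=A_{N-i}$ and $A^{-1}=(a^{ij})$. The vector of ones is $e$, and $e_p$ is the $p$th unit vector.

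A *sign vector* is an element $s$ of $\{\pm1\}^N$. Its signature matrix is $S=\operatorname{diag}(s)$, and $s^{(i)}$ is $s$ with the $i$th entry changed. A vector $x$ is *unisigned* if $x\ge0$ or $x\le0$, and $A$ *reverses* $x$ if $x_i(Ax)_i\le0$ for all $i$. The value of the matrix game $A$, with the column player maximizing, is $v(A)$. Finally, $\Phi_d(n)=\sum_{j=0}^d\binom nj$.

**1. Introduction.** The linear complementarity problem LCP$(q,A)$ asks for $w,z\ge0$ with $w=q+Az$ and $w^tz=0$. If it is solvable for every $q$, then $A$ is a Q-matrix, written $A\in Q$. A P-matrix (N-matrix) is a matrix whose principal minors are all positive (negative). Mohan, Parthasarathy and Sridhar (1994), cited below as MPS, placed these two classes in a hierarchy.

DEFINITION 1.1. Let $1\le k\le n$ and $m=n-k$. A matrix $A\in R^{n\times n}$ has *exact order* $k$ if, for some $\eta=\pm1$, its principal minors of orders $1,\dots,m$ have sign $\eta$ and all larger ones have sign $-\eta$. We call $\eta=1$ the *P-case* and $\eta=-1$ the *N-case*. As in MPS, **we assume $n\ge k+3$ in the N-case throughout.**

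EXAMPLE 1.1. Let $\alpha=m+\frac12$ and $A=\alpha I-ee^t$. The principal minors of order $j$ equal $\alpha^{j-1}(\alpha-j)$, so $A$ has exact order $k$ with $\eta=1$.

The conjugates $SAS$ all have the same principal minors as $A$. They differ in the properties that MPS study, namely the category, the value and the Q-property. This suggests examining all the conjugates together.

*Question 1.1.* Given $A$ of exact order $k$, for which $S$ does $SAS$ have negative value, and for which $S$ is $SAS$ or $-SAS$ a Q-matrix? What structure do these sets of signatures have?

We show that one combinatorial object answers the whole question. It is a set $M(A)$ of exactly $\Phi_{k-1}(n)$ sign vectors, with VC dimension $k-1$. Such sets are called *maximum classes* in learning theory. Apart from one trivial pair of signatures in the N-case, the following hold.

- $SAS\notin Q$ precisely when exactly one of $s,-s$ lies in $M(A)$.
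- The degree of $-SAS$ is, up to a fixed sign, a local Betti number of $M(A)$ at $\pm s$.
- That Betti number is positive precisely when $v(SAS)<0$, and precisely when $-SAS\in Q$.

The sign reversal theorems of Gale and Nikaido (1965) for P-matrices, of Parthasarathy and Ravindran (1990) and Mohan and Sridhar (1992) for N-matrices, and of Olech, Parthasarathy and Ravindran (1991) for exact order 1 involve at most two pairs of opposite orthants. In general the number of pairs can reach $\binom{n-1}{k-1}$.

For $k=2$, MPS showed that $v(A)$ and $v(A^t)$ are nonzero and have the same sign. Their Question 4.1 asks whether $-A\in Q$ for every matrix of exact order 2 and second category, and they answered it under an additional hypothesis. They left general $k$ open. We extend the first result to every $k$, and decide for every $k$ exactly when $-A\in Q$.

The closest later work is Sridhar (1996), which we describe from its abstract. It proves, for $n\ge k+3$, that $A\in Q$ if and only if $\deg A=\pm1$, and it characterizes matrices of exact order 2 through their inverses. That equivalence reappears in Theorem 4.2 and is not claimed as new. The description of inverses in Theorem 5.2 may also overlap with his. Our contribution is the class $M(A)$, together with the formulas, counts and realization theorems that come from it.

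In §2 we collect known results and prove a counting lemma. The class $M(A)$ is constructed in §3, and §4 answers Question 1.1. In §5 we ask which maximum classes arise, and §6 contains concluding remarks.

**2. Preliminaries.** The first lemma is quoted from Lemma 2.1 and Theorems 2.1 and 2.2 of MPS. Part (ii) is immediate for matrices of order 1 or 2.

LEMMA 2.1. (i) *A P-matrix reverses no nonzero vector.*

(ii) *If the principal minors of $B$ of order at most 3 are negative, then $SBS<0$ for a sign vector $s$, unique up to sign.*

(iii) *If $B$ is an N-matrix, $SBS<0$ and $B$ reverses $x$, then $Sx$ is unisigned.*

In the N-case, (ii) applies to $A$ itself. We denote the two resulting sign vectors by $\pm\sigma$, and call them and the corresponding conjugate *exceptional*. In the P-case nothing is exceptional.

Suppose that no principal minor of $B$ vanishes. Choose a nondegenerate $q$, that is, one for which $w+z>0$ in every solution of LCP$(q,B)$. The *degree* $\deg B$ is the sum of $\operatorname{sgn}\det B_T$ over the supports $T$ of the solutions $z$. It does not depend on $q$, and $\deg B\ne0$ implies $B\in Q$ (Cottle, Pang and Stone 1992). P-matrices and positive matrices have degree 1. An N-matrix has degree 0 if it is negative, and degree $-1$ otherwise (Theorems 2.4 and 2.5 of MPS).

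We turn to sets $M\subseteq\{\pm1\}^N$. A *$T$-cube* is the set of all sign vectors with prescribed entries outside $T$. The set $M$ *shatters* $T$ if every sign pattern on $T$ is the restriction of a member of $M$. It is a *maximum class of dimension $d$* if it shatters no $(d+1)$-set and $|M|=\Phi_d(n)$. The empty set is allowed, with $d=-1$.

For a fixed index $i$, let $s'$ be $s$ with its $i$th entry deleted, and put
$$M'=\{s':s\in M\},\qquad M''=\{s':s\in M,\ s^{(i)}\in M\}.$$
The next facts are standard. See Lawrence (1983), Gärtner and Welzl (1994), and §§2–3 of Chalopin, Chepoi, Moran and Warmuth (2022).

LEMMA 2.2. (i) *For any $M$, the size $|M|$ is at least the number of sets $T$ for which $M$ contains a $T$-cube, and at most the number of sets shattered by $M$.*

*If $M$ is maximum of dimension $d$, with $0\le d<n$, then the following also hold.*

(ii) *The complement of $M$, and the sets $M'$ and $M''$, are maximum of dimensions $n-1-d$, $d$ and $d-1$ respectively.*

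(iii) *If $X$ is a cube and $M\cap X$ shatters $T$, then $M\cap X$ contains a $T$-cube.*

(iv) *For every $d$-set $T$, the class $M$ contains exactly one $T$-cube.*

From now on, $J$ denotes an $m$-set and $K$ an $(m+1)$-set. Let $M$ be maximum of dimension $k-1$. By (ii) and (iv), there are unique $u^K\in\{\pm1\}^K$ and $c^J\in\{\pm1\}^{\bar J}$ such that
$$s_K=u^K\ \Rightarrow\ s\in M,\qquad s_{\bar J}=c^J\ \Rightarrow\ s\notin M.$$
We call these the *labels* of $M$. The $c^J$ are the forbidden labels of Floyd and Warmuth (1995). Since $J+i$ and $\bar J$ meet only in $i$, we must have
$$u^{J+i}_i=-c^J_i\qquad(i\notin J).\tag{2.1}$$
The labels of $M''$ are those with $i\notin K$ or $i\notin J$. The labels of $M'$ are those with $i\in K$ or $i\in J$. In both cases the $i$th entry is deleted when present.

The *link* $L(s)$ is the simplicial complex of all $T$ such that the $T$-cube through $s$ lies in $M$. It has no members if $s\notin M$. A *cycle* is a family of $(k-1)$-sets in which every $(k-2)$-set is contained in an even number of members. Let $\beta(s)$ be the dimension, over the field with two elements, of the space of cycles contained in $L(s)$. For $k=1$, $\beta$ is the indicator function of $M$.

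Part (i) of the next lemma is closely related to the tail matchings of Kuzmin and Warmuth (2007) and Chalopin et al. (2022). We prove both parts.

LEMMA 2.3. *Fix $p\in N$. For each $J$ with $p\notin J$, let $s^+(J)$ and $s^-(J)$ be the sign vectors that equal $u^{J+p}$ on $J+p$, and equal $c^J$ and $-c^J$ respectively elsewhere. Let $\mu^\pm(s)$ be the number of such $J$ with $s^\pm(J)=s$. Let $\nu(s)=1$ if $s\in M$ and $s^{(p)}\notin M$, and $\nu(s)=0$ otherwise. Then*

(i) $\mu^+=\nu$;

(ii) $\mu^-=\beta$, *and hence* $\sum_s\beta(s)=\binom{n-1}{k-1}$.

PROOF. We use induction on $n$. For $n=1$, all four functions are the indicator function of $M$. For the empty class and the whole cube we set $\mu^\pm=0$; there $\nu$ and $\beta$ vanish too.

Let $n\ge2$ and $i\ne p$. We claim that each of the four functions $g$ satisfies
$$g(s)+g(s^{(i)})=g_{M'}(s')+g_{M''}(s').\tag{2.2}$$
For $\mu^\pm$, split the sets $J$ according to whether $i\in J$.

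For $\nu$, let $a$ of the vectors $s,s^{(i)}$ lie in $M$, and let $b$ of their two neighbours in direction $p$ lie outside $M$. The right side of (2.2) is $\max(0,a+b-2)$. So is the left side, unless $M$ meets this square in exactly two opposite corners. That possibility is excluded by Lemma 2.2(iii).

For $\beta$, use augmented chain complexes modulo 2, graded by cardinality. We show by induction, along with (2.2), that a link in a maximum class of dimension $d$ has homology only in degree $d$. This is clear for $n=1$, for the empty class and for the whole cube.

Let $L'$ and $L''$ be the links of $s'$ in $M'$ and $M''$. A set $T$ not containing $i$ lies in $L''$ if and only if it lies in both $L(s)$ and $L(s^{(i)})$. By Lemma 2.2(iii), it lies in $L'$ if and only if it lies in at least one of them. The cone $\{T,\,T+i:T\in L''\}$ is an acyclic subcomplex of both links. The relative chain complex of $(L',L'')$ is the direct sum of the chain complexes of the two links modulo this cone. Hence
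$$H_j(L',L'')=H_j(L(s))\oplus H_j(L(s^{(i)})).$$
By induction, $L'$ has homology only in degree $k-1$, and $L''$ only in degree $k-2$. The exact sequence of the pair now gives both the vanishing assertion and (2.2).

By (2.2) and induction, $\mu^+-\nu$ and $\mu^--\beta$ change sign whenever an entry other than the $p$th is changed. It therefore suffices to show that each difference vanishes at both ends of one $\{p\}$-cube.

Since $n\ge2$, either $M$ or its complement contains a $\{p\}$-cube. There $\nu=0$. Also $\mu^+=0$ there, since $\mu^+(s)>0$ implies $\nu(s)=1$ by (2.1). This proves (i).

If $m\ge1$, the complement of $M$ contains a $\{p\}$-cube, and there $\mu^-=\beta=0$. If $m=0$, then $M$ omits just one vector $c$, and both $\mu^-$ and $\beta$ are the indicator function of $\{-c\}$. This proves (ii). □

**3. The maximum class of an exact order matrix.** Let $A$ have exact order $k$. Each $A/J$ is an N-matrix. The principal minors of $A_K^{-1}$ are the ratios $\det A_{K\setminus T}/\det A_K$. They are negative for $1\le|T|\le m$, and in the P-case also for $T=K$.

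Thus Lemma 2.1(ii) provides vectors $u^K\in\{\pm1\}^K$ and $c^J\in\{\pm1\}^{\bar J}$, each unique up to sign, with
$$u^K_iu^K_j\,(A_K^{-1})_{ij}<0,\qquad c^J_ic^J_j\,(A/J)_{ij}<0\quad\text{for all }i,j.\tag{3.1}$$
We shall show that these local sign patterns fit together. The proof rests on a fact about matrices of order 3.

LEMMA 3.1. *Let $B\in R^{3\times3}$ have positive diagonal entries and negative principal minors of orders 2 and 3. Then $B$ and $B^{-1}$ have symmetric sign patterns without zeros. Put $\pi=\operatorname{sgn}(b_{12}b_{23}b_{31})$ and $\gamma_{ij}=\operatorname{sgn}(b_{ij}b^{ij})$. Either $\pi=-1$ and $\gamma_{12}=\gamma_{23}=\gamma_{31}=1$, or $\pi=1$ and exactly one of these three numbers equals 1.*

PROOF. We have $b_{ij}b_{ji}>b_{ii}b_{jj}>0$ for $i\ne j$, and $B^{-1}$ satisfies the same hypotheses as $B$. For distinct $i,j,l$,
$$\operatorname{sgn}b^{ij}=\operatorname{sgn}(b_{ij}b_{ll}-b_{il}b_{lj}).\tag{3.2}$$
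If $\pi(B)=-1$, the right side is $\operatorname{sgn}b_{ij}$. So every $\gamma_{ij}$ equals 1, and $\pi(B^{-1})=-1$.

Exchanging $B$ and $B^{-1}$, we see that $\pi(B)=1$ implies $\pi(B^{-1})=1$. In that case an even number of the $\gamma_{ij}$ are negative. After a signature conjugation we may assume $B>0$. Since $B^{-1}>0$ is then impossible, exactly two of them are negative. □

THEOREM 3.1. *Let $A$ have exact order $k$, with $n\ge k+3$ in the N-case. There are exactly two choices of the vectors in (3.1) for which (2.1) holds, and they are negatives of each other. Each choice is the system of labels of a maximum class of dimension $k-1$, namely*
$$M(A)=\{s:\ s_K=u^K\text{ for some }K\}.$$

PROOF. Begin with an arbitrary choice in (3.1). Suppose that $|R|=m-1$ and that $i,j,l$ are distinct indices outside $R$. The principal submatrix $B$ of $A/R$ on $\{i,j,l\}$ satisfies the hypotheses of Lemma 3.1. Abbreviate $u^{R+i+j}$ to $u^{ij}$ and $c^{R+l}$ to $c^l$.

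The $(i,j)$ entry of $A_{R+i+j}^{-1}$ is $-b_{ij}/\det B_{\{i,j\}}$. The $(i,j)$ entry of $A/(R+l)$ is $b_{ij}-b_{il}b_{lj}/b_{ll}$. By (3.1) and (3.2),
$$u^{ij}_iu^{ij}_j=-\operatorname{sgn}b_{ij},\qquad c^l_ic^l_j=-\operatorname{sgn}b^{ij}.\tag{3.3}$$

*Step 1: choosing the signs.* Let $\Gamma$ be the connected graph whose vertices are the $m$-sets and $(m+1)$-sets, joined by inclusion. Give the edge $(J,J+i)$ the sign $-u^{J+i}_ic^J_i$. Negating one vector changes the signs of all edges at its vertex. If every closed walk has positive sign product, then all edges can be made positive, and in exactly two opposite ways.

Consider the hexagon formed by the sets $R+T$, where $T\subset\{i,j,l\}$ and $|T|=1$ or $2$. By (3.3), its sign product is $\gamma_{ij}\gamma_{jl}\gamma_{li}$, which equals 1 by Lemma 3.1. It remains to see that these hexagons generate the cycle space of $\Gamma$ modulo 2.

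The graph of the polytope $\{\theta\in[0,1]^n:e^t\theta=m+\frac12\}$ is the line graph of $\Gamma$. Its cycle space is generated by the boundaries of the 2-faces. These faces are slices of 3-dimensional faces of the cube. Each is either one of our hexagons or a triangle formed by three edges of $\Gamma$ with a common end.

Map the line graph to $\Gamma$ by sending each vertex to the midpoint of its edge, and each edge to the path through the common end. Every cycle of $\Gamma$ is the image of a cycle, and the triangles have image zero modulo 2. So the hexagons generate. From now on we assume (2.1).

*Step 2: a betweenness relation.* For fixed $R$, say that $l$ *separates* $i$ and $j$ if $c^i_l\ne c^j_l$. By (2.1) and (3.3),
$$c^i_lc^j_l=(u^{il}_lu^{il}_i)(u^{jl}_lu^{jl}_j)\,c^l_ic^l_j=-\operatorname{sgn}(b_{il}b_{jl}b^{ij})=-\pi\gamma_{ij}.$$
By Lemma 3.1, at most one of any three indices separates the other two.

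Fix $j\notin R$. For distinct $l,i\notin R+j$, write $l\prec i$ if $l$ separates $j$ and $i$. This relation is asymmetric. To see that it is transitive, let $l\prec i\prec h$. Then $i$ separates $j$ from $h$ but not from $l$, so it separates $l$ and $h$. Hence $l$ does not separate $i$ and $h$. Since $l$ separates $j$ and $i$, it separates $j$ and $h$.

*Step 3: no $u^K$ agrees with a $c^J$ on $K\setminus J$.* Suppose otherwise, with $|K\setminus J|$ as small as possible. By (2.1), $J$ is not contained in $K$. Choose $j\in J\setminus K$, put $R=J-j$, and let $i$ be a minimal element of $K\setminus J$ under $\prec$. For every other $l\in K\setminus J$,
$$c^{R+i}_l=c^J_l=u^K_l.$$
So $u^K$ agrees with $c^{R+i}$ on the smaller set $K\setminus(R+i)$, a contradiction.

By Step 3, no member of $M(A)$ restricts to $c^J$ on $\bar J$. Thus $M(A)$ shatters no $k$-set. By its definition, it contains a $T$-cube whenever $|T|\le k-1$. Lemma 2.2(i) gives $|M(A)|=\Phi_{k-1}(n)$, and the labels are as stated. □

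We fix either of the two choices; all our formulas are symmetric in them. Directly from (3.1), and up to this choice,
$$M(A^t)=M(A),\qquad M(SAS)=S\,M(A),\qquad M(B_i)=M(A)''.\tag{3.4}$$
For $k=1$, the matrix $B_i$ is a P-matrix or an N-matrix of order $m$. We then regard it as having exact order 0, with the same $\eta$ and with empty class.

**4. Sign reversal, values and the Q-property.** In this section $A$ has exact order $k$, and the labels, links and Betti numbers are those of $M=M(A)$.

For $p\notin J$ and $K=J+p$, let $x(J,p)$ equal $-u^K_pA_K^{-1}e_p$ on $K$ and zero elsewhere. By (3.1) and (2.1), this vector $x$ satisfies
$$\operatorname{sgn}x_K=u^K,\qquad (Ax)_J=0,\qquad \operatorname{sgn}(Ax)_{\bar J}=c^J.\tag{4.1}$$
Every vector $y$ supported in $K$ with $(Ay)_J=0$ is a multiple of it. We also put
$$C_s=\{x:\ Sx\ge0,\ SAx\le0\}.$$

LEMMA 4.1. *Let $s$ be nonexceptional and $0\ne x\in C_s$. Then $Ax$ has at most $m$ zero entries, and $x$ has at most $k-1$.*

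PROOF. Let $Z$ be the zero set of $Ax$. Then $Z\ne N$, $x_{\bar Z}\ne0$ and $(Ax)_{\bar Z}=(A/Z)x_{\bar Z}$. So $A/Z$ reverses a nonzero vector. If $|Z|>m$, then $A/Z$ is a P-matrix, which is impossible.

Let $T$ be the support of $x$, and suppose $|T|\le m$. The matrix $A_T$ reverses $x_T$, which is impossible in the P-case. In the N-case, Lemma 2.1(iii) shows that $(\sigma_ix_i)_i$ is unisigned. Then $Ax$ has sign vector $\pm\sigma$, so $s$ is exceptional, a contradiction. □

LEMMA 4.2. *Let $s$ be nonexceptional and $C_s\ne\{0\}$.*

(i) *The cone $C_s$ contains a vector $x$ with $Sx>0$ and $SAx<0$. Its extreme rays are generated by those of its members for which $x$ has exactly $k-1$ zeros and $Ax$ has exactly $m$.*

(ii) *There is exactly one $\omega=\pm1$ with $\omega s\in M$. If $x$ generates an extreme ray, $K$ is its support and $J$ is the zero set of $Ax$, then $\omega s_K=u^K$ and $-\omega s_{\bar J}=c^J$.*

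(iii) $\beta(\omega s)>0$.

PROOF. On an extreme ray of the pointed cone $C_s$, the active inequalities have rank $n-1$. By Lemma 4.1, at most $(k-1)+m=n-1$ inequalities are active at any nonzero point. So on an extreme ray exactly $n-1$ are active, and they are independent. Hence a cross-section of $C_s$ is a simple polytope of dimension $n-1$, and (i) follows.

Let $x,K,J$ be as in (ii). The matrix $A_K$ has exact order 1 and reverses $x_K$. Moreover $s_K$ is nonexceptional for $A_K$, since otherwise $Ax$ would have sign vector $\pm\sigma$. By (i) applied to $A_K$, there is a vector $y$ with sign vector $s_K$ such that $A_Ky$ has one nonzero entry. So $y$ is a multiple of a column of $A_K^{-1}$, and $s_K=\pm u^K$.

Next, $(Ax)_{\bar J}=(A/J)x_{\bar J}$, so the N-matrix $A/J$ reverses $x_{\bar J}\ne0$. By Lemma 2.1(iii) and (3.1), $(Ax)_{\bar J}$ has sign vector $\pm c^J$. Thus $s_{\bar J}=\pm c^J$. It follows that one of $\pm s$ lies in $M$ and one lies outside $M$. This fixes both signs as stated in (ii).

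For (iii), fix a set $J$ that occurs at a vertex of the polytope. Consider the zero sets $\bar K$ of all vertices on the face $(Ax)_J=0$. By (ii) they belong to $L(\omega s)$. If $T$ is a $(k-2)$-subset of one of them, the equations $x_T=0$ and $(Ax)_J=0$ define an edge of the simple polytope. Its two ends give exactly two of these zero sets containing $T$. So the zero sets form a nonzero cycle. □

THEOREM 4.1. *Let $A$ have exact order $k$, with $n\ge k+3$ in the N-case, and let $s$ be nonexceptional. Then*
$$\deg(-SAS)=(-1)^{n-k}\,\eta\,\bigl(\beta(s)+\beta(-s)\bigr),\tag{4.2}$$
*and the following are equivalent.*

(i) $\beta(s)+\beta(-s)>0$.

(ii) *$A$ reverses a vector $x$ with $Sx>0$.*

(iii) $v(SAS)<0$.

(iv) $v(SA^tS)<0$.

(v) $-SAS\in Q$.

*If these conditions fail, both values are positive.*

PROOF. Fix $p$, and let $(w,z)$ solve LCP$(-e_p,-SAS)$. Then $x=Sz$ is a nonzero member of $C_s$, and $(Ax)_i=0$ for every $i\ne p$ in its support. By Lemma 4.1, the support is $J+p$, where $J$ is an $m$-set and is precisely the zero set of $Ax$. So the solution is nondegenerate, $x$ is a multiple of $x(J,p)$, and (4.1) gives $s=\pm s^-(J)$.

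Conversely, each $J$ with $s=\pm s^-(J)$ yields exactly one solution, by scaling $x(J,p)$. Every solution contributes $\operatorname{sgn}\det(-A_{J+p})=(-1)^m\eta$ to the degree. Lemma 2.3(ii) now gives (4.2).

By (4.2), (i) implies (v). If (v) holds, the problem above has a solution, so $C_s\ne\{0\}$. This implies (i) by Lemma 4.2(iii), and it is equivalent to (ii) by Lemma 4.2(i).

By the minimax theorem, $v(SA^tS)\le0$ if and only if $SASy\le0$ for some probability vector $y$, that is, if and only if $C_s\ne\{0\}$. In that event Lemma 4.2(i) gives $v(SA^tS)<0$. This proves the assertions about $SA^tS$. Since $M(A^t)=M(A)$, the assertions about $SAS$ follow on replacing $A$ by $A^t$. □

For exceptional $s$ we have $SAS<0$, and (ii)–(v) hold trivially. Taking $s=e$, we obtain the following.

COROLLARY 4.1. *Let $A$ have exact order $k$, with $n\ge k+3$ in the N-case. Then $v(A)$ and $v(A^t)$ are nonzero and have the same sign, and $-A\in Q$ if and only if $v(A)<0$.*

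REMARK 4.1. By Theorem 4.4 of MPS, matrices of exact order 2 and second category have negative value when $n\ge5$. So their Question 4.1 has an affirmative answer without the condition $B_i\not<0$ of their Theorem 4.7.

We now treat $SAS$ itself. Let $\chi(s)$ be the number of the two vectors $s,-s$ that lie in $M$.

If $u^K=\pm e$, then $A_K^{-1}<0$. A matrix of order at least 2 and its inverse cannot both be negative. Applying this to the exceptional conjugate shows that $\chi(\sigma)=0$.

THEOREM 4.2. *Let $A$ have exact order $k$, with $n\ge k+3$ in the N-case, and let $s$ be nonexceptional. Then*
$$\deg(SAS)=\eta\,(1-\chi(s)),$$
*and $SAS\in Q$ if and only if $\chi(s)\ne1$.*

PROOF. By (3.4) we may take $s=e$. Write $\chi_A$ for $\chi(e)$. Put $\delta_A=1$ if we are in the N-case and $A<0$, and $\delta_A=0$ otherwise. We prove
$$\deg A=\eta(1-\chi_A)+\delta_A\tag{4.3}$$
by induction on $k\ge0$, with $m$ fixed. For $k=0$ this is the statement about P- and N-matrices in §2. The matrix of order zero is taken to have one solution and degree 1.

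Let $k\ge1$ and $B=B_n$. Choose $q'$ nondegenerate for $B$, and put $q=(q',\lambda)$ with $\lambda$ large. The solutions of LCP$(q,A)$ with $z_n=0$ correspond to those of LCP$(q',B)$. They are nondegenerate and contribute $\deg B$.

Now consider a complementary basis whose set $T$ of basic $z$-variables contains $n$. Its basic solution is affine in $\lambda$, and the slope is the basic solution for the right side $e_n$. Feasibility for large $\lambda$ requires a nonnegative slope. The slope of $z_n$ is $-\det A_{T-n}/\det A_T$, so these two minors must have opposite signs. There are two cases.

*Case (i): $T=J+n$ with $|J|=m$.* The slope of $z$ is $u^T_nx(J,n)$. By (4.1), no basic variable has zero slope, and all the slopes are positive exactly when $s^+(J)=\pm e$, with $p=n$. By Lemma 2.3(i) and (3.4), the number of such $J$ is
$$\nu(e)+\nu(-e)=\chi_A-\chi_B.$$
Each gives a nondegenerate solution that contributes $-\eta$.

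*Case (ii): $T=\{n\}$, in the N-case.* Again no slope is zero. All are positive exactly when $a_{in}>0$ for every $i\ne n$, that is, when $\delta_B-\delta_A=1$. The resulting solution is nondegenerate and contributes $-1$.

Hence $\deg A=\deg B-\eta(\chi_A-\chi_B)-(\delta_B-\delta_A)$, which proves (4.3). For nonexceptional $e$ it follows that $\chi_A\ne1$ implies $A\in Q$.

Suppose finally that $\chi_A=1$. Then $A_K^{-1}<0$ for some $K$, so LCP$(-e,A_K)$ has no solution. By Case (i), $\chi$ does not decrease when an index is added. So every principal submatrix containing $A_K$ has $\chi=1$, and it also has $\delta=0$. Add the remaining indices one at a time, each with a large entry of $q$. Neither case produces a solution, and so $A\notin Q$. □

In the next result conjugates are indexed by the $2^{n-1}$ pairs $\pm s$, and the exceptional pair is left out.

THEOREM 4.3. *Let $A$ have exact order $k$, with $n\ge k+3$ in the N-case.*

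(i) *The sum of $|\deg(-SAS)|$ over the nonexceptional conjugates is $\binom{n-1}{k-1}$. The number of these conjugates with negative value lies between 1 and $\binom{n-1}{k-1}$.*

(ii) *The number of nonexceptional conjugates that are not Q-matrices lies between $\binom{n-1}{k-1}$ and $\min\{\Phi_{k-1}(n),\Phi_{n-k}(n)\}$.*

*In the P-case all four bounds are attained, for all $1\le k\le n$.*

PROOF. Part (i) follows from Theorem 4.1 and Lemma 2.3(ii), since $\pm\sigma\notin M$.

The number in (ii) is $|M\setminus(-M)|$, which is at most $\min\{|M|,2^n-|M|\}$. For the lower bound, let $E=\{s\in M\cap(-M):s_n=1\}$. If $E$ shattered a $(k-1)$-set $T\subseteq N-n$, then $M\supseteq E\cup(-E)$ would shatter $T+n$. So $|E|\le\Phi_{k-2}(n-1)$, and
$$|M\setminus(-M)|\ge\Phi_{k-1}(n)-2\Phi_{k-2}(n-1)=\binom{n-1}{k-1}.$$

In Example 1.1 we have $A_K^{-1}=\alpha^{-1}(I-2ee^t)$ and $A/J=\alpha(I-2ee^t)$. Thus $u^K=e$ and $c^J=-e$, and $M$ consists of the sign vectors with at most $k-1$ negative entries. Every $s^-(J)$ equals $e$. This example attains the lower bound in (i) and the upper bound in (ii). The other two bounds are attained in Remark 5.1. □

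**5. The classes that occur.** The constructions below use a quadratic form with one negative square. Arrangements of hyperbolic hyperplanes were used as a source of maximum classes by Rubinstein and Rubinstein (2012).

We shall construct the inverse $G$ of the desired matrix. Suppose that the principal minors of $G$ are positive in orders below $k$ and negative in all other orders. Then $A=G^{-1}$ has exact order $k$ with $\eta=1$, and
$$A_K^{-1}=G/\bar K,\qquad A/J=(G_{\bar J})^{-1}.\tag{5.1}$$
To show that a given maximum class is $M(A)$, it suffices to check (3.1) for its labels, because (2.1) is automatic.

Let $h_1,\dots,h_n$ be affine functions on $R^{k-1}$, with $n\ge k$. Suppose that any $k-1$ of them have exactly one common zero and that no $k$ of them have one. The sign vectors of the cells of such a *simple arrangement* form a maximum class of dimension $k-1$. The same holds, with $k=3$, for simple arrangements of pseudolines in the plane (Gärtner and Welzl 1994).

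THEOREM 5.1. *The class of cells of a simple arrangement of $n\ge k$ hyperplanes in $R^{k-1}$ is $M(A)$ for a symmetric P-matrix $A$ of exact order $k$.*

PROOF. The label $u^K$ is the sign vector of $h_K(\xi)$, where $\xi$ is the common zero of the $h_i$ with $i\notin K$. The label $c^J$ is $-\operatorname{sgn}\lambda$, where $\sum_{i\notin J}\lambda_ih_i=1$.

Write $h(\xi)=V\binom{\xi}{1}$ with $V\in R^{n\times k}$, and put $G_0=V\operatorname{diag}(1,\dots,1,-\epsilon)V^t$. For small $\epsilon>0$, its principal minors of order below $k$ are positive. Every larger principal submatrix has rank $k$ and exactly one negative eigenvalue. Direct calculation gives
$$G_0/\bar K=\frac{h_K(\xi)h_K(\xi)^t}{|\xi|^2-1/\epsilon},\qquad \bigl((G_0)_{\bar J}\bigr)^{-1}=-\frac{\lambda\lambda^t}{\epsilon}+O(1).$$
For small $\epsilon$ these matrices have the signs required by (3.1) and (5.1). Fix such an $\epsilon$ and put $G=G_0+\epsilon'I$, with $\epsilon'>0$ sufficiently small. The signs persist, and all principal minors of order at least $k$ are negative. □

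REMARK 5.1. A simple arrangement has $\binom{n-1}{k-1}$ bounded cells. The sets of hyperplanes through the vertices of a bounded cell $s$ form a cycle, so $\beta(s)>0$. The bounded cells are exactly the cells $s$ for which $-s$ is not a cell. So these matrices attain the upper bound in Theorem 4.3(i) and the lower bound in Theorem 4.3(ii).

A maximum class of dimension 1 has $n+1$ points and one edge in each direction. Since a circuit in the cube repeats a direction, the class is a tree. Conversely, any tree with $n$ numbered and oriented edges gives such a class: assign to each vertex the signs that record on which side of each edge it lies. For distinct edges, let $\tau_{ij}=1$ if edge $j$ is on the head side of edge $i$, and $\tau_{ij}=-1$ otherwise. The labels are
$$u^{N-j}_i=\tau_{ij},\qquad c^{N-i-j}_i=-\tau_{ij}.$$

The sign pattern in the next theorem represents the two-graph of a tree, studied by Seidel and Tsaranov and by Cameron (1994). The kernel in the proof is that of Burger, Iozzi and Monod (2005).

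THEOREM 5.2. *Let $A$ have exact order 2, with $n\ge5$ in the N-case, and regard $M(A)$ as an oriented tree.*

(i) *For $i\ne j$, $\operatorname{sgn}a^{ij}=-\tau_{ij}\tau_{ji}$.*

(ii) *For nonexceptional $s$, $v(SAS)<0$ if and only if $s$ or $-s$ is a vertex of valency $r\ge2$. In that case $|\deg(-SAS)|=r-1$.*

(iii) *The number of nonexceptional conjugates that are not Q-matrices is $n-1$ if the tree is a path, and $n+1$ otherwise.*

*Every oriented tree with $n\ge2$ numbered edges arises from a symmetric P-matrix of exact order 2.*

PROOF. Let $J=N-i-j$. Since $\det(A/J)<0$, the entry $a^{ij}$ has the sign of $(A/J)_{ij}$, and (i) follows from (3.1). At a vertex of valency $r$ we have $\beta=r-1$, which gives (ii). Two vertices are negatives of each other only when they are the ends of a path using all $n$ edges. So Theorem 4.2 gives (iii).

Now let a tree be given, with distance $d$. Let $W=(4^{d(x,y)})$, indexed by the vertices. Subtract four times the row and column of the neighbour of a leaf from those of the leaf, and repeat on the remaining tree. This shows that $W$ is congruent to $\operatorname{diag}(1,-15,\dots,-15)$.

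Let $E$ be the vertex–edge incidence matrix, which has rank $n$, and put $G=-E^tWE$. If $d_{ij}$ is the distance between the nearest ends of edges $i$ and $j$, then
$$g_{ii}=6,\qquad g_{ij}=-9\cdot4^{d_{ij}}\tau_{ij}\tau_{ji}.$$
The principal minors of order 2 are negative. So the span of any two or more columns of $E$ contains a vector on which the form $-W$ is negative. The form is positive definite on the orthogonal complement of such a vector. Hence every principal minor of $G$ of order at least 2 is negative.

The matrix $(G_{\{i,j\}})^{-1}$ has the signs required by (3.1), and each $G/l$ has negative diagonal. It remains to show, for distinct $i,j,l$, that
$$\operatorname{sgn}\bigl(g_{ij}-g_{il}g_{lj}/6\bigr)=-\tau_{il}\tau_{jl}.$$
The term $g_{ij}$ has this sign unless $i$ or $j$ lies between the other two edges. The term $-g_{il}g_{lj}/6$ has it unless $l$ lies between $i$ and $j$. At most one of these events occurs.

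If $l$ lies between $i$ and $j$, then $d_{ij}=d_{il}+d_{lj}+1$, and the first term dominates because $36>81/6$. If, say, $i$ lies between $l$ and $j$, then $|g_{lj}|>|g_{ij}|$ and $|g_{il}|>6$, so the second term dominates. □

REMARK 5.2. The set $L=\{i:B_i^{-1}<0\}$ in Theorem 4.9 of MPS is the set of edges that meet $e$ or $-e$. If $v(A)>0$, each of $\pm e$ is a leaf or is not a vertex, so $|L|=\chi(e)$. This explains their criterion that $A\in Q$ if and only if $|L|$ is 0 or 2.

EXAMPLE 5.1. For the matrix of the third category in Example 4.3 of MPS, they find $L=\{2,3,4,5\}$. So $e$ or $-e$ has valency 4, and $-A$ is a Q-matrix of degree 3.

THEOREM 5.3. *There is a maximum class of dimension 2, with $n=12$, that is not $M(A)$ for any matrix $A$ of exact order 3. For fixed $k\ge4$, the proportion of maximum classes of dimension $k-1$ that have the form $M(A)$ tends to zero as $n\to\infty$.*

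PROOF. Ringel (1956) found a simple arrangement of nine pseudolines that is not equivalent to any arrangement of straight lines. Draw it with all crossings inside a disc, and with each pseudoline continuing outside the disc along two opposite radial rays. Add three generic lines that bound a triangle containing the disc. This gives a simple arrangement of twelve curves. Let $M$ be its class of cells, and let $J$ index the nine pseudolines.

The label $u^K$ is the sign vector of the crossing of the two curves outside $K$. The interior of the triangle has signs $-c^J$ on $\bar J$. Suppose that $M=M(A)$, and put
$$\Delta=\Bigl\{x:\ (Ax)_J=0,\quad -c^J_ix_i\ge0\ \ (i\in\bar J),\quad -\sum_{i\in\bar J}c^J_ix_i=1\Bigr\}.$$
Since $A_J$ is nonsingular, $\Delta$ is a triangle.

For $x\in\Delta$, the vector $(Ax)_{\bar J}=(A/J)x_{\bar J}$ has sign vector $c^J$. So $x\in C_s$ for some $s$ with $s_{\bar J}=-c^J$. This $s$ is nonexceptional because $Ax$ has zero entries, and $-s\notin M$. By Lemmas 4.1 and 4.2, $x$ has at most two zero entries, and if $x_i=x_j=0$ then $x$ has the sign vector of the crossing of curves $i$ and $j$.

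In particular, the corners of $\Delta$ have the sign vectors of the corners of the large triangle. Each pseudoline $j\in J$ crosses two sides of that triangle. So $x_j$ changes sign along the corresponding two sides of $\Delta$, and its zeros there have the sign vectors of those two crossings.

Any other $l\in J$ crosses pseudoline $j$ between these crossings, so $x_l$ has opposite signs at the two zeros. Hence the straight lines $x_j=0$ and $x_l=0$ meet inside $\Delta$, at a point with the sign vector of the crossing of $j$ and $l$. The sign vectors of the crossings determine a simple arrangement. The nine lines $x_j=0$ therefore form an arrangement equivalent to Ringel's, a contradiction.

For $k\ge4$ we count, as Alon, Moran and Yehudayoff (2016) do for sign rank. By (3.1), the pair $\pm M(A)$ is determined by $\eta$ and the signs of a fixed list of $O(n^{k+2})$ nonzero minors of $A$. By Warren (1968), $r$ polynomials of degree at most $D$ in $\ell\le r$ variables have at most $(12Dr/\ell)^\ell$ strict sign patterns. So at most $2^{O(n^2\log n)}$ classes have the form $M(A)$.

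By Theorem 12 of Alon et al., the number of maximum classes of fixed dimension $d\ge2$ is at least $n^{(1+o(1))\binom nd/(d+1)}$. Taking $d=k-1\ge3$ completes the proof. □

**6. Algorithms and concluding remarks.** For a matrix known to satisfy Definition 1.1, Corollary 4.1 reduces the question whether $-A\in Q$ to one linear program, however large $k$ is. For fixed $k$, the labels can be computed in polynomial time from (3.1) and (2.1). Theorems 4.1 and 4.2, with Lemma 2.3, then give the degrees of $\pm SAS$ for any given $S$.

The restriction $n\ge k+3$ in the N-case cannot simply be dropped. The matrix $2ee^t-3I$ of order 3, which is Example 3.2 of MPS, has the principal minor signs of the N-case with $k=1$. Its degree is $-2$, so the formula of Theorem 4.2 fails for it.

Two questions remain open here. We have not characterized the classes $M(A)$ for general $k\ge3$. We also do not know whether $A\in Q$ can be decided in polynomial time when $k$ is allowed to grow with $n$.
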